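# DEMO: Debiased Model-based Offline Policy Optimization at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning with a learned model, when the data cover only the policy we compete with. Existing guarantees in this setting quantify the uncertainty of the model and lose an amount proportional to its error. We show that neither is necessary. Given any single generative model of the logged transitions, with unknown Hellinger error $\varepsilon$, ***de**biased **m**odel-based **o**ffline policy optimization* (DEMO) has suboptimality $O(\sqrt{CH^3\log|\Pi|/n}+CH^2\varepsilon^2)$. Here $\Pi$ is the policy class, $n$ the number of held-out transitions, $H$ the effective horizon and $C$ the single-policy coverage coefficient. Given instead a realizable class $\mathcal M$ of dynamics, a tuning-free variant attains this bound with $\varepsilon^2=\log|\mathcal M|/n$ whenever $|\Pi|\le|\mathcal M|$. The model class therefore disappears from the $n^{-1/2}$ term. In both cases the leading term is governed by the semiparametric efficiency bound of the comparator. Matching lower bounds determine the minimax rates of both problems up to absolute constants.

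## 1 Introduction

An offline reinforcement learning (RL) agent must choose a policy from logged transitions alone. Model-based agents fit the dynamics and plan in the fitted model. The model can be trusted only where there are data, so the planner has to be pessimistic elsewhere.

Pessimism comes in two forms. (i) *Uncertainty quantification* uses pointwise error bars (Yu et al., 2020; Kidambi et al., 2020) or a confidence set of models (Uehara and Sun, 2021; Bhardwaj et al., 2023). The sharpest guarantee we know for a general class $\mathcal M$ is that of Wang et al. (2024). Its worst-case discounted counterpart is $\sqrt{CH^3\log|\mathcal M|/n}$. (ii) *Regularization* avoids error bars, which are hard to calibrate. COMBO (Yu et al., 2021) penalizes rollouts that leave the data, and DROMO (R. Liu et al., 2021) adds a variance penalty from distributionally robust optimization. The authors of DROMO suggest that this penalty may give a faster rate, and leave the question open.

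Two questions thus remain. Can regularizing a single fitted model match what uncertainty quantification achieves? And is the rate of (i) the limit? That rate charges the agent the full error of learning the environment, which is often far more complex than the policy being sought.

Our main contribution is to show that regularizing a single model beats the rate of (i), and to identify the true limit.

- **Black-box models (Theorem 4.4).** DEMO uses one fitted model of the transitions, including their state-action distribution. It needs no ensemble, realizability assumption or estimate of the error $\varepsilon$, and it pays only $CH^2\varepsilon^2$ for that error. A model learned at rate $n^{-1/4}$ gives a policy at rate $n^{-1/2}$.
- **Model classes (Theorem 4.5).** With only realizability and single-policy coverage, and $|\Pi|\le|\mathcal M|$, suboptimality $\Delta$ is reached from
$$O\Big(\frac{CH^3\log|\Pi|}{\Delta^2}+\frac{CH^2\log|\mathcal M|}{\Delta}\Big)$$
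transitions. Neither $C$ nor the data distribution needs to be known.
- **Optimality (Section 4.4).** Both terms are necessary. A fitted dynamics model alone does not suffice for the first result, and a likelihood confidence set alone does not suffice for the second.

The main tool is a second-order simulation lemma. It has the optimal dependence on the horizon and requires no overlap between the two models it compares.

## 2 Preliminaries

### 2.1 MDP and Policy Evaluation

States and actions lie in standard Borel spaces. Write $x=(s,a)$ for a pair and $y=(r,s')$ for an outcome, with $r\in[0,1]$. A *model* is a kernel $T(dy\mid x)$, and $T^\star$ is the true one. The initial state law $\nu$ and the discount $\gamma\in(0,1)$ are known, and $H=1/(1-\gamma)$.

For a stationary policy $\pi$, let $V_T^\pi$, $Q_T^\pi$ and $J_T(\pi)$ be its value functions and expected return in $T$. The Bellman target
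$$g_T^\pi(y)=r+\gamma V_T^\pi(s')\in[0,H]$$
satisfies $Tg_T^\pi=Q_T^\pi$. Let $\nu^\pi$ be the law of the first pair and $T^\pi$ the kernel from one pair to the next. The occupancy measure $d_T^\pi$ solves $d=(1-\gamma)\nu^\pi+\gamma\, dT^\pi$. We drop the subscript for $T^\star$, and the superscript when $\pi$ is clear.

For finite measures, $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $|p|$ is the total mass. For models, $h(T,T')$, the variance $\operatorname{Var}_Tg$ and the standard deviation $\operatorname{sd}_Tg$ are functions of $x$. The $L^2(p)$ norm is $\|\cdot\|_p$. Throughout, $c$ and $O(\cdot)$ involve only absolute constants.

### 2.2 Offline Data Collection

The data are $n\ge2$ independent tuples $(x_i,y_i)$ with $x_i\sim\mu$ and $y_i\sim T^\star(\cdot\mid x_i)$. The distribution $\mu$ is arbitrary and unknown. We compete with a finite class $\Pi$ of stationary policies at confidence $1-\delta$, and set $L=\log(4|\Pi|/\delta)$.

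For $C\ge1$, let $w_C\in[0,C]$ be the clipped density ratio, defined by $w_C\,\mu=\min\{d^\pi,C\mu\}$. Put
$$\tau_C(\pi)=1-\mathbb E_\mu w_C,\qquad \sigma_C^2(\pi)=H^2\,\mathbb E_\mu\big[w_C^2\operatorname{Var}_{T^\star}g^\pi\big].$$
Thus $\tau_C$ is the occupancy left uncovered at level $C$. We call $\pi$ *$C$-covered* if $d^\pi\le C\mu$. In that case $\tau_C=0$, and $\sigma_C^2$ is the semiparametric efficiency bound for estimating $J(\pi)$ (Kallus and Uehara, 2019). Lemma 4.1(i) below gives
$$\sigma_C^2(\pi)\le CH^3/4. \tag{1}$$

### 2.3 Model-based Reinforcement Learning

We consider two kinds of access to a model.

**A black-box model** is a pair $(\hat\mu,\hat T)$ obtained independently of the data, for instance from a separate training sample. Its error is
$$\varepsilon^2=h^2(\mu,\hat\mu)+\mathbb E_\mu h^2(T^\star,\hat T).$$
This is an in-distribution error: $\hat T$ may be arbitrary away from the data. If a generative model of tuples has squared Hellinger error $e^2$, the triangle inequality gives $\varepsilon^2\le5e^2$.

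**A model class** is a finite set $\mathcal M$ containing $T^\star$. Its *version space* $\mathcal V_t$ consists of the models whose log-likelihood is within $t$ of the maximum. CPPO (Uehara and Sun, 2021), in the form analyzed by Wang et al. (2024), maximizes $\min_{T\in\mathcal V_t}J_T(\pi)$.

## 3 Debiased Model-based Offline Policy Optimization

DEMO takes a black-box model and one parameter $C\ge1$. Write $\hat J,\hat Q,\hat g$ for quantities computed in $\hat T$.

**Clipped rollouts.** We roll out $\pi$ in the model and discard any flow in excess of $8C\hat\mu$:
$$\rho^\pi=\min\big\{8C\hat\mu,\ (1-\gamma)\nu^\pi+\gamma\,\rho^\pi\hat T^\pi\big\}. \tag{2}$$
The right side is a $\gamma$-contraction in total variation, so the solution is unique. This is a model-based form of the recursively clipped occupancy of Huang et al. (2023). Let $\hat w=d\rho^\pi/d\hat\mu$, taken with values in $[0,8C]$. Let $\xi(\pi)=1-|\rho^\pi|$ be the lost mass.

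**Debiased critic.** Each real transition corrects the model's value through a doubly robust score:
$$\psi_i^\pi=\hat J(\pi)+H\,\hat w(x_i)\big(\hat g(y_i)-\hat Q(x_i)\big). \tag{3}$$

**Variance-regularized actor.** Let $\bar\psi^\pi$ and $\widehat{\operatorname{Var}}\,\psi^\pi$ be the sample mean and unbiased sample variance of the scores. The actor maximizes
$$F(\pi)=\bar\psi^\pi-\sqrt{\frac{2L\,\widehat{\operatorname{Var}}\,\psi^\pi}{n}}-2H\xi(\pi). \tag{4}$$
Like DROMO, this objective combines an out-of-support penalty with the variance regularizer of Maurer and Pontil (2009) and Duchi and Namkoong (2019). The variance here is that of the debiased score, whereas DROMO uses that of the Q-function.

> **Algorithm 1 (DEMO).** Input: $(\hat\mu,\hat T)$, the data, $\Pi$, $C$, $\delta$.
> 1. For each $\pi\in\Pi$, evaluate $\pi$ in $\hat T$ and solve (2).
> 2. Compute the scores (3).
> 3. Return a maximizer $\hat\pi\in\Pi$ of (4).

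## 4 Theoretical Analysis of DEMO

We first show that the penalized critic is a lower bound on the true value up to second-order terms. We then give guarantees for both kinds of model access and show that they are optimal. Proofs are in Appendix A.

### 4.1 Lower Bound on the Policy Value

**Lemma 4.1 (Second-order simulation lemma).** *Let $T,T'$ be any models and $\pi$ any policy. Put $d=d_T^\pi$, $g=g_T^\pi$, $g'=g_{T'}^\pi$ and $\beta=\mathbb E_dh^2(T,T')$. Then*

*(i)* $\mathbb E_d\operatorname{Var}_Tg\le H/4$;

*(ii)* $\mathbb E_d\operatorname{Var}_T(g'-g)\le29^2H^2\beta$;

*(iii)* $\big|J_{T'}(\pi)-J_T(\pi)-H\,\mathbb E_d[(T'-T)g]\big|\le60H^2\beta$.

Part (i) is the familiar total-variance bound. Parts (ii) and (iii) involve the occupancy of only one model, so the other is free to leave the data. This is why they apply under partial coverage.

**Lemma 4.2 (Validity).** *For every policy $\pi$, covered or not,*
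$$|\mathbb E\psi_1^\pi-J(\pi)|\le2H\xi(\pi)+O(CH^2\varepsilon^2),$$
$$|\hat J(\pi)-J(\pi)|\le2H\xi(\pi)+O\big(\sqrt{CH^3}\,\varepsilon+CH^2\varepsilon^2\big).$$

The terms involving $\varepsilon$ are the same for all policies, so the actor does not need to know them. The next lemma shows that the two penalties are small for a covered policy.

**Lemma 4.3 (Tightness).** *For every policy $\pi$, with $\eta=C\varepsilon^2+\tau_C(\pi)$,*
$$\xi(\pi)\le88H\eta,\qquad \operatorname{sd}(\psi_1^\pi)\le\sigma_C(\pi)+O\big(H^2\sqrt{C\eta}\big).$$

### 4.2 DEMO with a Black-box Model

**Theorem 4.4.** *(a) With probability at least $1-\delta$, the output of DEMO satisfies, for all $\pi\in\Pi$,*
$$J(\pi)-J(\hat\pi)\le2\sigma_C(\pi)\sqrt{\frac{2L}n}+cH^2\Big(C\varepsilon^2+\frac{CL}n+\tau_C(\pi)\Big).$$
*In particular, for every $C$-covered $\pi\in\Pi$,*
$$J(\pi)-J(\hat\pi)\le O\Big(\sqrt{\frac{CH^3L}n}+CH^2\varepsilon^2\Big).$$

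*(b) Let $\tilde\pi$ maximize $\hat J-2H\xi$ over any set of stationary policies, finite or not. For every $\pi$ in that set,*
$$J(\pi)-J(\tilde\pi)\le O\big(\sqrt{CH^3}\,\varepsilon+CH^2\varepsilon^2+H^2\tau_C(\pi)\big).$$

Part (b) says that clipping alone gives the first-order rate of uncertainty quantification. Part (a) says that debiasing and variance regularization improve $\varepsilon$ to $\varepsilon^2$. Neither part assumes anything about the coverage of the other policies.

### 4.3 DEMO with a Model Class

Now only $\mathcal M$ is given, and $\mu$ may be impossible to estimate. We replace $\hat w$ by balancing weights, in the spirit of Donoho (1994) and Hirshberg and Wager (2021).

Use two samples of size $n$, and let $\ell=\log(12|\mathcal M||\Pi|/\delta)$. From the first sample compute a maximum likelihood model $\hat T$ and $\mathcal V=\mathcal V_\ell$. On the second sample, for $\pi\in\Pi$, $w\in\mathbb R^n$ and $T\in\mathcal V$, define
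$$\tilde J_w=\hat J(\pi)+\frac Hn\sum_iw_i\big(\hat g(y_i)-\hat Q(x_i)\big),$$
$$b_T(w)=\hat J(\pi)-J_T(\pi)+\frac Hn\sum_iw_i\,[(T-\hat T)\hat g](x_i),\qquad v_T(w)^2=\frac{H^2}n\sum_iw_i^2\,[\operatorname{Var}_T\hat g](x_i).$$
If $T$ were true, $\tilde J_w$ would have conditional bias $b_T$ and conditional variance $v_T^2/n$. Solve the convex program
$$B(\pi)=\min_{w\in\mathbb R^n}\ \max_{T\in\mathcal V}\Big\{|b_T(w)|+v_T(w)\sqrt{\frac{2L}n}+\frac{H^2L\|w\|_\infty}{3n}\Big\}. \tag{5}$$
Let $\tilde J(\pi)$ be $\tilde J_w$ at a minimizer, chosen without looking at the outcomes $y_i$. Return $\hat\pi\in\arg\max_\Pi(\tilde J-B)$.

**Theorem 4.5.** *Assume $T^\star\in\mathcal M$. With probability at least $1-\delta$, for all $\pi\in\Pi$,*
$$|\tilde J(\pi)-J(\pi)|\le B(\pi)\le\min_{C\ge1}\Big\{\sigma_C(\pi)\sqrt{\frac{2L}n}+cH^2\Big(\frac{C\ell}n+\tau_C(\pi)\Big)\Big\},$$
*and hence $J(\pi)-J(\hat\pi)\le2B(\pi)$. For $C$-covered $\pi$, this is $O(\sqrt{CH^3L/n}+CH^2\ell/n)$.*

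Taking $w=0$ in (5) shows that $B(\pi)\le\max_{T\in\mathcal V}|J_T(\pi)-\hat J(\pi)|$. Bounds on the width of the version space therefore also apply to this method. If no policy class is given, one can take one optimal policy per model, so that $|\Pi|\le|\mathcal M|$. With $|\Pi|=1$, the theorem gives a finite-sample confidence interval for off-policy evaluation with the efficient variance and the sub-Gaussian constant $\sqrt2$.

### 4.4 Minimax Optimality

**Theorem 4.6.** *Let $\gamma\ge1/2$, $C\ge4$ and $N_\Pi\ge2$. In each case below there is a finite family $\mathcal M$ of finite MDPs, a class of at most $N_\Pi$ policies containing an optimal policy of each, and a known $\mu$ that $C$-covers every policy in every model. Every learner, even one allowed to output any policy, incurs the stated suboptimality with probability at least $1/7$ in some model.*

*(a) For any integer $N_M\ge N_\Pi$, we can have $|\mathcal M|\le N_M$ and suboptimality at least*
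$$c\min\Big\{H,\ \sqrt{\frac{CH^3\log N_\Pi}n}+\frac{CH^2\log N_M}n\Big\}.$$

*(b) For any $\varepsilon>0$, we can give the learner one black-box model whose error is at most $\varepsilon$ throughout $\mathcal M$, and have suboptimality at least*
$$c\min\Big\{H,\ \sqrt{CH^3\min\Big\{\varepsilon^2,\frac{\log N_\Pi}n\Big\}}+CH^2\varepsilon^2\Big\}.$$

At confidence $9/10$, part (a) matches Theorem 4.5, and part (b) matches the better of the two parts of Theorem 4.4. These are therefore the minimax rates, with no logarithmic gap.

Two further results show that the usual ingredients cannot reach these rates by themselves.

**Proposition 4.7 (Fitted dynamics alone do not suffice).** *Let $\gamma\ge1/2$. For every $n$ there are a model $\hat T$, two policies, and a family of instances $(\mu,T^\star)$ in which $\mathbb E_\mu h^2(T^\star,\hat T)=0$ and the better policy is $5$-covered. Every learner given $\hat T$ and $n$ tuples loses at least $H/16$ with probability at least $1/4$ in some instance.*

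**Proposition 4.8 (Version spaces alone do not suffice).** *Let $\gamma=1/2$, $3\le N\le e^n$ and $t\ge0$. There is a class of at most $N+2$ models with two policies, both $4$-covered, on which every rule that sees the data only through $\mathcal V_t$ loses at least $c\sqrt{\log N/n}$ with probability at least $1/12$ in some model.*

Proposition 4.8 applies to max-min planning over $\mathcal V_t$ with any threshold, and to planning in the maximum likelihood model. On the same class, Theorem 4.5 gives $O(1/\sqrt n+\log N/n)$.

## 5 Related Work

### 5.1 Off-policy Evaluation

The form of the score (3) and the efficiency bound are from Kallus and Uehara (2019). Uehara et al. (2021) prove finite-sample efficiency using value and weight classes, Wang et al. (2021) use balancing weights in MDPs, and Mehrabi and Wager (2024) truncate weights under weak overlap. In one-step problems, Athey et al. (2018) and Hirshberg and Wager (2021) showed that balancing removes the need to estimate propensities. Our lower bound for the $\varepsilon^2$ term perturbs two components in a correlated way, following Robins et al. (2009) and Balakrishnan et al. (2023).

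### 5.2 Model-free offline reinforcement learning

Doubly robust policy learning makes nuisance errors second order when the whole policy class is covered (Athey and Wager, 2021; Liao et al., 2020); see also Bibaut et al. (2026). In contextual bandits, partial coverage can be handled by variance penalties with known propensities (Jin et al., 2022) or by $\chi^2$ regularization (Huang et al., 2025). Y. Liu et al. (2020) obtain pessimism in MDPs by thresholding an estimated data density. H. Liu et al. (2026) and Xi and Xie (2026) prove lower bounds for value-function classes, concerning partial coverage and the horizon respectively.

### 5.3 Model-based offline reinforcement learning

Rashidinejad et al. (2021) and Li et al. (2022) treat tabular MDPs, and our first hard instance is of their standard type. The closest results are those of Uehara and Sun (2021) and Wang et al. (2024). The latter prove a bound of order $\sqrt{C\operatorname{Var}_\pi\log|\mathcal M|/K}+C\log|\mathcal M|/K$ from $K$ trajectories, where $\operatorname{Var}_\pi$ is the variance of the normalized return. They allow adaptively collected data and a class-dependent coverage coefficient. Our improvement is for independent tuples and density-ratio coverage. To our knowledge, no earlier result for general model classes removes the model from the leading term under single-policy coverage.

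## 6 Conclusion and Discussion

A single fitted model of the data, combined with clipping, debiasing and variance regularization, is minimax optimal for offline RL under single-policy coverage. The model's error enters only through its square.

These results are statistical. Both algorithms enumerate a finite policy class, and we do not claim that (2) can be solved efficiently in large state spaces. Efficient implementations and dependent data remain open.

## A Missing Proofs in Section 4

We use the following standard facts. Let $p,q$ be probability measures, $h=h(p,q)$, and let $f$ take values in an interval of length $b$. Then
$$|(q-p)f|\le bh,\qquad|(q-p)f|\le2h\operatorname{sd}_pf+bh^2,\qquad|\operatorname{sd}_qf-\operatorname{sd}_pf|\le bh. \tag{6}$$
The first holds because total variation is at most $h$. For the second, integrate $f-pf$ against $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. The third follows by centering $f$ in the triangle inequality
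$$\|f\|_q\le\|f\|_p+h\|f\|_\infty. \tag{7}$$

Bernstein's inequality states that independent centered variables, bounded by $b$ in absolute value and with average variance $v^2$, satisfy
$$\Big|\frac1n\sum_iX_i\Big|\le v\sqrt{\frac{2t}n}+\frac{bt}{3n}\quad\text{with probability at least }1-2e^{-t}. \tag{8}$$
For i.i.d. variables in an interval of length $b$, the sample and true standard deviations differ by at most $b\sqrt{2t/(n-1)}$ with probability at least $1-2e^{-t}$ (Maurer and Pontil, 2009, Theorem 10).

### A.1 Missing Proofs in Section 4.1

We first treat absorbing chains. Let $K,K'$ be Markov kernels from a space $Z$ to $Z\sqcup\{0,1\}$, each giving mass at least $1-\gamma$ to the absorbing set $\{0,1\}$. Both chains start from a law $\lambda$ on $Z\sqcup\{0,1\}$. Let $u,u'$ be their probabilities of absorption at $1$, as functions of the current state.

Let $G$ be the measure of expected visits to $Z$ under $K$, and put $\Lambda=\int h^2(K,K')\,dG$. For bounded $f$ vanishing on $\{0,1\}$, telescoping gives
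$$\lambda f=\int(f-Kf)\,dG. \tag{9}$$

**Lemma A.1.**

*(i)* $\int\operatorname{Var}_Ku\,dG\le(\lambda u)(1-\lambda u)$.

*(ii)* $\int\operatorname{Var}_K(u'-u)\,dG\le29^2\Lambda$.

*(iii)* $|\lambda u'-\lambda u-\int(K'-K)u\,dG|\le60\Lambda$.

*(iv)* $\lambda u'\le2\lambda u+62\Lambda$.

*Proof.* (i) Since $Ku=u$, the function $f=u(1-u)$ satisfies $f-Kf=\operatorname{Var}_Ku$. Apply (9) and Jensen's inequality.

(ii) Put $\Delta=u'-u$ and
$$\Phi=\varphi(u,\Delta),\qquad\varphi(a,m)=m^2+\frac{m^2}{1+a}.$$
The second term is borrowed from the Bellman-function proof of the Carleson embedding theorem (Nazarov et al., 2001). Fix $z\in Z$, and let $p=K(z,\cdot)$, $q=K'(z,\cdot)$ and $h=h(p,q)$. Define
$$a=pu=u(z),\quad m=p\Delta,\quad b=(q-p)u',\quad D=\operatorname{sd}_p\Delta,\quad R=\operatorname{sd}_p\Big(\Delta-\frac{mu}{1+a}\Big).$$
Then $\Delta(z)=m+b$. Expanding the square shows that
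$$p\Phi-\varphi(a,m)=D^2+p\Big[\frac1{1+u}\Big(\Delta-m\frac{1+u}{1+a}\Big)^2\Big]\ge D^2+\frac{R^2}2.$$

The triangle inequality gives $|m|\operatorname{sd}_pu\le2(D+R)$. As $|m|\le1$, it follows that $|m|\operatorname{sd}_pu'\le3D+2R$. By (6), $|mb|\le2h(3D+2R)+h^2$ and $b^2\le h^2$. Therefore
$$\Phi(z)-\varphi(a,m)\le2(2|mb|+b^2)\le24hD+16hR+6h^2.$$
Subtract the previous bound and use $16hR-R^2/2\le128h^2$:
$$\Phi(z)-K\Phi(z)\le24hD-D^2+134h^2.$$
Let $W=\int D^2\,dG$. By (9) and Cauchy–Schwarz,
$$0\le\lambda\Phi\le24\sqrt{\Lambda W}-W+134\Lambda.$$
Hence $\sqrt W\le(12+\sqrt{278})\sqrt\Lambda\le29\sqrt\Lambda$.

(iii) On $Z$ we have $\Delta-K\Delta=(K'-K)u+(K'-K)\Delta$. By (9) and (6), the quantity in (iii) is at most $\int(2hD+2h^2)\,dG\le60\Lambda$.

(iv) By (6) and (i), $\int(K'-K)u\,dG\le2\sqrt{\Lambda\,\lambda u}+\Lambda\le\lambda u+2\Lambda$. Now use (iii). ∎

**Proof of Lemma 4.1.** Define *the chain of $(T,\pi)$* on pairs as follows. It starts from $\nu^\pi$. At $x$, it draws $y=(r,s')\sim T(\cdot\mid x)$. With probability $\gamma$ it moves to $(s',a')$, where $a'\sim\pi(s')$. Otherwise it is absorbed, at $1$ with probability $r$ and at $0$ with probability $1-r$.

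For this chain, $u=Q_T^\pi/H$ and $G=Hd$. The conditional mean of $u$ at the next state, given $y$, is $g(y)/H$. Let $K,K'$ be the chains of $(T,\pi)$ and $(T',\pi)$. Conditioning reduces variance, and data processing gives $\Lambda\le H\beta$. The three claims now follow from Lemma A.1(i)–(iii). ∎

The next lemma is used for both algorithms.

**Lemma A.2.** *Fix $\pi$ and $C$. Let $T,\hat T$ be models with $\mathbb E_\mu h^2(T^\star,T)\le\varepsilon^2$ and $\mathbb E_\mu h^2(T^\star,\hat T)\le\varepsilon^2$. Put $\hat g=g_{\hat T}^\pi$ and $\eta=C\varepsilon^2+\tau_C(\pi)$. Then*

*(a)* $\big|J_{\hat T}(\pi)-J_T(\pi)+H\,\mathbb E_\mu[w_C(T-\hat T)\hat g]\big|=O(H^2\eta)$;

*(b)* $H\|w_C\operatorname{sd}_T\hat g\|_\mu\le\sigma_C(\pi)+O(H^2\sqrt{C\eta})$.

*Proof.* Let $d=d^\pi$ and $g=g^\pi$. The measure $d-w_C\mu$ is nonnegative and has mass $\tau_C$. Since $h^2\le2$, each $T'\in\{T,\hat T\}$ satisfies
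$$\mathbb E_dh^2(T^\star,T')\le C\varepsilon^2+2\tau_C\le2\eta. \tag{10}$$
Lemma 4.1(iii) and $|(T'-T^\star)g|\le H$ give
$$J_{T'}(\pi)-J(\pi)=H\,\mathbb E_\mu[w_C(T'-T^\star)g]+O(H^2\eta).$$
By (6), replacing $g$ with $\hat g$ changes the right side by at most
$$H\,\mathbb E_d\big[2h(T^\star,T')\operatorname{sd}_{T^\star}(\hat g-g)+2Hh^2(T^\star,T')\big].$$
This is $O(H^2\eta)$ by Cauchy–Schwarz and Lemma 4.1(ii). Subtracting the resulting identities for $T$ and $\hat T$ proves (a).

For (b), (6) gives
$$\operatorname{sd}_T\hat g\le\operatorname{sd}_{T^\star}g+\operatorname{sd}_{T^\star}(\hat g-g)+Hh(T^\star,T).$$
Multiply by $Hw_C$ and take norms. The first term gives $\sigma_C$. The other two are bounded using $w_C^2\mu\le Cd$, Lemma 4.1(ii) and (10). ∎

In the next two proofs, write $\rho=\rho^\pi$ and $h_x=h(T^\star,\hat T)(x)$. Let $\iota=(1-\gamma)\nu^\pi+\gamma\rho\hat T^\pi$ be the flow before clipping. By (7), $\|h_x\|_{\hat\mu}\le\|h_x\|_\mu+\sqrt2\,h(\mu,\hat\mu)\le2\varepsilon$. Hence
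$$\int h_x^2\,d\rho\le32C\varepsilon^2. \tag{11}$$

**Proof of Lemma 4.2.** Let $\kappa=d\rho/d\iota\in[0,1]$ and $e=(T^\star-\hat T)\hat g$. Attach to the chain a label, initially *active*. On arrival at a pair $x$, including the first pair, an active chain stays active with probability $\kappa(x)$. Otherwise it becomes inactive forever.

Let $K$ draw all outcomes from $\hat T$. Let $K'$ draw them from $T^\star$ at active pairs and from $\hat T$ at inactive pairs. Under $K$, the measure of visits to active pairs is the unique solution of $G_{\rm act}=\kappa\cdot(\nu^\pi+\gamma G_{\rm act}\hat T^\pi)$, namely $H\rho$. Thus $\Lambda\le32CH\varepsilon^2$ by (11). Also $u=\hat Q/H$ for either label. Lemma A.1(iii) gives
$$H\lambda u'=\hat J(\pi)+H\int e\,d\rho+O(CH^2\varepsilon^2).$$

Until it becomes inactive, $K'$ can be coupled exactly with the chain of $(T^\star,\pi)$. Hence $|H\lambda u'-J(\pi)|\le Hp'$, where $p'$ is the probability that $K'$ becomes inactive.

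The chain $K$ is absorbed while still active with probability $(1-\gamma)|G_{\rm act}|=|\rho|$. It therefore becomes inactive with probability $\xi$. Apply Lemma A.1(iv) to the two chains, now counting inactivity as absorption at $1$ and absorption while active as absorption at $0$. The same bound on $\Lambda$ holds, so $p'\le2\xi+O(CH\varepsilon^2)$. We conclude that
$$\Big|\hat J(\pi)+H\int e\,d\rho-J(\pi)\Big|\le2H\xi+O(CH^2\varepsilon^2). \tag{12}$$

For the first claim, note that $\mathbb E\psi_1^\pi=\hat J(\pi)+H\,\mathbb E_\mu[\hat we]$ and $\int e\,d\rho=\mathbb E_{\hat\mu}[\hat we]$. Since $|\hat we|\le8CHh_x$, Cauchy–Schwarz gives
$$|(\mu-\hat\mu)(\hat we)|\le h(\mu,\hat\mu)\big(\|\hat we\|_\mu+\|\hat we\|_{\hat\mu}\big)\le24CH\varepsilon^2.$$

For the second claim, iterating (2) gives $\rho\le d_{\hat T}^\pi$. Then (6), Lemma 4.1(i) and (11) yield $\int|e|\,d\rho=O(\sqrt{CH}\,\varepsilon+CH\varepsilon^2)$. Both claims now follow from (12). ∎

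**Proof of Lemma 4.3.** Let $d=d^\pi$. We identify measures with their densities under a common dominating measure, and set $\zeta=(\sqrt\rho-\sqrt d)^2$. Let $K$ and $\hat K$ be the chains of $(T^\star,\pi)$ and $(\hat T,\pi)$. We claim that every $f$ with values in $[0,1]$ that vanishes on the absorbing states satisfies
$$\int\Big(f-\hat Kf-\tfrac12\operatorname{Var}_{\hat K}f\Big)\zeta+\tfrac12\int f\,(\iota-\rho)\le44\eta. \tag{13}$$

*The clipping step.* Pointwise,
$$\zeta+\tfrac12(\iota-\rho)-(\sqrt\iota-\sqrt d)^2\le2(d-2C\hat\mu)_+. \tag{14}$$
This is trivial where $\iota=\rho$. Elsewhere $\rho=8C\hat\mu$. With $t=\sqrt\iota-\sqrt\rho>0$, the left side then equals
$$t(2\sqrt d-\sqrt\rho)-\tfrac12t^2\le\tfrac12(2\sqrt d-\sqrt\rho)_+^2\le\tfrac12(4d-\rho)_+.$$
Since $\mu\le2\hat\mu+2(\sqrt\mu-\sqrt{\hat\mu})^2$, the right side of (14) has integral at most $2(\tau_C+2C\varepsilon^2)\le4\eta$.

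*The transition step.* On pairs, $\iota=(1-\gamma)\nu^\pi+\rho\hat K$ and $d=(1-\gamma)\nu^\pi+dK$. The map $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is convex and homogeneous, hence subadditive. Therefore
$$\int f\,(\sqrt\iota-\sqrt d)^2\le\iint f(x')\Big(\sqrt{\rho(x)\hat K(x,x')}-\sqrt{d(x)K(x,x')}\Big)^2.$$
Substitute $2\sqrt{\hat KK}=\hat K+K-(\sqrt{\hat K}-\sqrt K)^2$ and use $h(\hat K,K)\le h_x$. The integral over $x'$ is then at most
$$\zeta\,\hat Kf+(\sqrt\rho-\sqrt d)\sqrt d\,(\hat K-K)f+\sqrt{\rho d}\,h_x^2.$$
By (6), the middle term is at most
$$\sqrt{\zeta d}\,\big(2h_x\operatorname{sd}_{\hat K}f+h_x^2\big)\le\tfrac12\zeta\operatorname{Var}_{\hat K}f+(3d+\sqrt{\rho d})h_x^2.$$
The terms in $h_x^2$ total at most $(4d+\rho)h_x^2$, whose integral is at most $40\eta$ by (10) and (11). Adding (14), integrated against $f$, proves (13).

*Two choices of $f$.* First let $f=1$ on all pairs. Then $f-\hat Kf=1-\gamma\ge\operatorname{Var}_{\hat K}f$, so the first integral in (13) is nonnegative. Also $|\iota|-|\rho|=(1-\gamma)\xi$. Hence $\xi\le88H\eta$.

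Next let $f=\hat u(1-\hat u)$, where $\hat u$ is the absorption probability of $\hat K$. Since $f$ is a $1$-Lipschitz function of $\hat u$, we have $f-\hat Kf=\operatorname{Var}_{\hat K}\hat u\ge\operatorname{Var}_{\hat K}f$. Writing $S=\operatorname{sd}_{\hat T}\hat g\le H$, we get from (13)
$$\int S^2\zeta\le H^2\int(\operatorname{Var}_{\hat K}\hat u)\,\zeta\le88H^2\eta. \tag{15}$$

*The variance of the score.* By (7), the $L^2(T^\star(\cdot\mid x))$ norm of $\hat g-\hat Q(x)$ is at most $S+Hh_x$. Thus
$$\operatorname{sd}(\psi_1^\pi)\le H\|w_CS\|_\mu+H\|(\hat w-w_C)S\|_\mu+8CH^2\varepsilon.$$
Lemma A.2(b) with $T=\hat T$ bounds the first term. The last term is $O(H^2\sqrt{C\eta})$.

For the middle term, use $|\hat w-w_C|\le4\sqrt C\,|\sqrt{\hat w}-\sqrt{w_C}|$. Pass from $\sqrt{\hat w\mu}$ to $\sqrt{w_C\mu}$ through $\sqrt\rho$ and $\sqrt d$. The triangle inequality and (15) give
$$\|(\hat w-w_C)S\|_\mu\le4\sqrt C\,\big(H\sqrt{8C}\,\varepsilon+H\sqrt{88\eta}+H\sqrt{\tau_C}\big)=O\big(H\sqrt{C\eta}\big).\qquad∎$$

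### A.2 Missing Proofs in Sections 4.2 and 4.3

**Proof of Theorem 4.4.** (a) For fixed $\pi$, the scores are i.i.d. in an interval of length $16CH^2$. Apply (8) and the Maurer–Pontil bound with $t=L$. With probability at least $1-4|\Pi|e^{-L}=1-\delta$, every $\pi\in\Pi$ satisfies
$$-2\operatorname{sd}(\psi_1^\pi)\sqrt{\frac{2L}n}-O\Big(\frac{CH^2L}n\Big)\le F(\pi)+2H\xi(\pi)-\mathbb E\psi_1^\pi\le O\Big(\frac{CH^2L}n\Big).$$
Let $E=CH^2(\varepsilon^2+L/n)$. Apply Lemma 4.2 to $\hat\pi$ and to $\pi$:
$$J(\hat\pi)\ge F(\hat\pi)-O(E)\ge F(\pi)-O(E)\ge J(\pi)-4H\xi(\pi)-2\operatorname{sd}(\psi_1^\pi)\sqrt{2L/n}-O(E).$$
Lemma 4.3 and $\sqrt{C\eta L/n}\le\eta+CL/n$ give the first bound.

If $CHL\le n$, then $CH^2L/n\le\sqrt{CH^3L/n}$, and the second bound follows from (1). Otherwise it follows from $J\in[0,H]$.

(b) The second inequality of Lemma 4.2, applied to $\tilde\pi$ and to $\pi$, gives
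$$J(\pi)-J(\tilde\pi)\le4H\xi(\pi)+O\big(\sqrt{CH^3}\,\varepsilon+CH^2\varepsilon^2\big).$$
Now use Lemma 4.3. ∎

**Proof of Theorem 4.5.**

*The first sample.* This step is the standard likelihood argument. Let $R_T$ be the likelihood ratio of $T$ to $T^\star$. Then
$$\mathbb ER_T\le1,\qquad\mathbb E\sqrt{R_T}\le\exp\big(-\tfrac n2\,\mathbb E_\mu h^2(T^\star,T)\big).$$
By Markov's inequality, outside an event of probability $2|\mathcal M|e^{-\ell}$, every $T\in\mathcal M$ has $\log R_T\le\ell$ and $\log R_T\le2\ell-n\,\mathbb E_\mu h^2(T^\star,T)$. The first bound gives $T^\star\in\mathcal V$. Every $T\in\mathcal V$ has $\log R_T\ge-\ell$, so the second gives
$$\mathbb E_\mu h^2(T^\star,T)\le\varepsilon^2:=3\ell/n.$$
Fix a first sample with these properties.

*Validity.* Condition also on the pairs $x_i$ of the second sample. This fixes the minimizer $w$ of (5), and
$$\tilde J_w-J(\pi)=b_{T^\star}(w)+\frac Hn\sum_iw_i\big(\hat g(y_i)-T^\star\hat g(x_i)\big).$$
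The summands are independent and centered. By (8) and $T^\star\in\mathcal V$, we have $|\tilde J(\pi)-J(\pi)|\le B(\pi)$ for all $\pi$, outside an event of probability $2|\Pi|e^{-L}=\delta/2$.

*Width.* Now regard the $x_i$ as random. For each $\pi$, fix any deterministic $C\ge1$ and evaluate (5) at $w_i=w_C(x_i)$. Let $\eta=C\varepsilon^2+\tau_C(\pi)$, and fix $T\in\mathcal V$.

The function $Hw_C(T-\hat T)\hat g$ is bounded by $CH^2$. By (6), its $L^2(\mu)$ norm is at most $2CH^2\varepsilon$. By (8) with $t=\ell$, its sample mean is within $O(CH^2\ell/n)$ of its expectation. Lemma A.2(a) then gives
$$|b_T(w)|=O(H^2\eta).$$

The function $f=Hw_C\operatorname{sd}_T\hat g$ takes values in $[0,CH^2]$, so $\operatorname{Var}_\mu(f^2)\le(CH^2)^2\|f\|_\mu^2$. Applying (8) to $f^2$, and then Lemma A.2(b), gives
$$v_T(w)\le\|f\|_\mu+CH^2\sqrt{\ell/n}\le\sigma_C(\pi)+O\big(H^2\sqrt{C\eta}\big).$$

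These bounds hold for all $T\in\mathcal V$ and $\pi\in\Pi$ outside an event of probability $4|\mathcal M||\Pi|e^{-\ell}$. Since $\|w\|_\infty\le C$ and $CL/n\le\eta$, they imply
$$B(\pi)\le\sigma_C(\pi)\sqrt{2L/n}+cH^2\big(C\ell/n+\tau_C(\pi)\big).$$
The right side is deterministic, continuous in $C$, and tends to infinity with $C$. We may therefore take $C$ to be its minimizer. The total failure probability is at most $\delta/2+6|\mathcal M||\Pi|e^{-\ell}=\delta$.

Finally,
$$J(\hat\pi)\ge\tilde J(\hat\pi)-B(\hat\pi)\ge\tilde J(\pi)-B(\pi)\ge J(\pi)-2B(\pi).$$
The bound for $C$-covered $\pi$ follows from (1). ∎

### A.3 Missing Proofs in Section 4.4

Every instance below has two absorbing states, *good* and *bad*. The reward is $1$ at the good state and $0$ elsewhere. A state has a single action unless we specify otherwise.

**Proof of Theorem 4.6.** We give one instance for each term. Choosing the harder of the two loses at most a factor of two. In both instances, the mass of $\mu$ not assigned explicitly is split evenly between the good and bad states. Each then receives at least $1/4\ge1/C$.

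*Instance 1.* There are $k=\lfloor\log_2N_\Pi\rfloor$ equally likely initial states, and models are indexed by $\theta\in\{\pm1\}^k$. At state $j$, action $a\in\{\pm1\}$ leads to the good state with probability $(1+a\theta_j\alpha)/2$, and otherwise to the bad state. There are $2^k$ models and $2^k$ deterministic policies. Set $\mu(j,a)=1/(CHk)$, so that every policy is $C$-covered.

Suppose that $\alpha^2\le\min\{1/4,\ CHk/(12n)\}$. If two models differ in one coordinate, the KL divergence between their data laws is
$$\frac{2n}{CHk}\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{6n\alpha^2}{CHk}\le\frac12.$$
By Pinsker's inequality, their total variation is at most $1/2$. For uniform $\theta$, the learner therefore plays the wrong action at each state with probability at least $1/4$.

The suboptimality lies in $[0,\gamma H\alpha]$ and has mean at least $\gamma H\alpha/4$. It is thus at least $\gamma H\alpha/8$ with probability at least $1/7$.

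For (a), take the largest admissible $\alpha$. For (b), supply $\mu$ and the model with $\alpha=0$. The squared error is at most $2\alpha^2/(CH)$, so we take the largest admissible $\alpha$ with $\alpha^2\le CH\varepsilon^2/2$. These choices give the square-root terms, capped at $H$.

*Instance 2.* There is one initial state with actions $0$ and $1$, followed by a layer of states $z\in\{\pm1\}^N$. Models are indexed by $j\le N$ and $\theta\in\{\pm1\}$, and $\alpha\le1$.

- Action $0$ leads to a uniform $z$.
- Action $1$ leads to $z$ with probability $2^{-N}(1+\alpha z_j)$.
- State $z$ leads to the good state with probability $(1+\theta\alpha z_j)/2$, and otherwise to the bad state.

The value of action $1$ minus that of action $0$ is $\theta\gamma^2H\alpha^2/2$. Give each initial pair $\mu$-mass $1/(CH)$ and each $z$ mass $2^{1-N}/(CH)$. Then every policy is $C$-covered.

Let $P_0$ be the law of one tuple when $\alpha=0$. For fixed $\theta$, let $R_j$ be the likelihood ratio of model $(j,\theta)$ to $P_0$. The coordinates of $z$ are orthogonal, so
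$$\mathbb E_{P_0}[R_jR_{j'}]=1+\mathbf 1\{j=j'\}\frac{3\alpha^2}{CH}.$$
Average the law of the $n$ tuples over $j$. The $\chi^2$ divergence of this mixture from $P_0^n$ is
$$\frac{(1+3\alpha^2/(CH))^n-1}N\le\frac14\qquad\text{whenever}\quad\alpha^2\le\frac{CH\log(1+N/4)}{3n}.$$
Each mixture is then within total variation $1/4$ of $P_0^n$, so the two mixtures for $\theta=\pm1$ are within $1/2$ of each other. In some model, with probability at least $1/4$, the learner puts weight at least $1/2$ on the wrong action. It then loses at least $\gamma^2H\alpha^2/4$.

For (a), take $N=\lfloor N_M/2\rfloor$ and the largest admissible $\alpha\le1$. For (b), supply $\mu$ and the model with $\alpha=0$, whose squared error is at most $3\alpha^2/(CH)$. Take $\alpha^2=\min\{1,CH\varepsilon^2/3\}$ and $N$ large enough. These choices give the remaining terms, capped at $H$. ∎

**Proof of Proposition 4.7.** At the initial state, action $a\in\{0,1\}$ leads to a uniform state in $Z_a$. The sets $Z_0$ and $Z_1$ are disjoint and have size $2N$. The model $\hat T$ sends all their states to the good state.

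An instance consists of $\theta\in\{0,1\}$ and a set $U\subset Z_{1-\theta}$ of size $N$. Its dynamics agree with $\hat T$, except that $Z_{1-\theta}\setminus U$ leads to the bad state. Let $\mu$ be the equal mixture of five components: the two initial pairs, the good state, the uniform law on $Z_\theta$, and the uniform law on $U$. Then $\hat T$ is exact on the support of $\mu$. Action $\theta$ is $5$-covered and is better by $\gamma^2H/2$.

Average over a uniform $U$. For either $\theta$, the data law is within total variation $n^2/N$ of the law in which the sampled pairs in each $Z_a$ are drawn uniformly from $Z_a$ without replacement. This law does not depend on $\theta$. Take $N=4n^2$. In some instance, with probability at least $1/4$, the learner puts weight at least $1/2$ on the wrong action and loses at least $\gamma^2H/4\ge H/16$. ∎

**Proof of Proposition 4.8.** Take Instance 1 with $k=1$, $C=4$ and $\alpha^2=c_0\log N/n$, for a small constant $c_0$. Call its models $T_+$ and $T_-$. Add an unreachable state of $\mu$-mass $1/(4n)$, taken equally from the good and bad states. From it, both models move uniformly to one of $N$ further absorbing states, called *tags*. Let $E$ be the event that the unreachable state is sampled exactly once. Then $\Pr(E)\ge3/16$.

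The log-likelihood ratio of $T_+$ to $T_-$ is a sum of at most $n$ independent terms. Under either model, each term has mean at most $3\alpha^2$ in absolute value and second moment at most $9\alpha^2$. For small $c_0$, the sum is therefore at most $\frac14\log N$ in absolute value with probability at least $0.9$. The same holds conditionally on $E$.

If $t\ge\frac14\log N$, take $\mathcal M=\{T_+,T_-\}$. Then $\mathcal V_t=\mathcal M$ with probability at least $0.9$.

Otherwise, add models $T_1,\dots,T_N$, where $T_j$ agrees with $T_+$ but always emits tag $j$. Suppose that $E$ holds and the log-likelihood ratio is small as above. If $j$ is the observed tag, the log-likelihood of $T_j$ exceeds that of every other model by at least $\frac34\log N>t$. Hence $\mathcal V_t=\{T_j\}$, with $j$ uniform.

In both cases there is an event of probability at least $1/6$ on which $\mathcal V_t$ has the same conditional law under $T_+$ and $T_-$. Under one of these models, with probability at least $1/12$, the rule puts weight at least $1/2$ on the wrong action. It then loses at least $\gamma H\alpha/2=\alpha/2$. ∎
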